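# Minimax estimation of a multivariate madogram under bounded informative missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The madogram of an extreme value copula can be estimated at rate $\sqrt n$ when entries are missing completely at random. We study what remains of this result when the probability of each missingness pattern may depend on the data arbitrarily, within a factor $e^\gamma$. Fix $\gamma>0$ and the probability $0<p\le(1+e^\gamma)^{-1}$ of a complete row. In fixed dimension $d$ and with known margins, the minimax uniform risk for the Pickands dependence function, over all such copulas and mechanisms, is asymptotic to $\gamma/\ln n$. Unknown continuous margins multiply this risk by a factor that is asymptotically exactly $d$ for $d=2,3,4$, but lies between $e\ln d$ and $e\ln d+15$ for every $d$. When $d\le\sqrt{np}$ grows, the minimax risk for the logarithm of the Pickands function is of order $\ln d/\ln n$, so it tends to zero only if $d=n^{o(1)}$. A rank-based estimator attains the upper bounds for unknown margins without knowing $\gamma$.

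*MSC2020 subject classifications:* 62D10, 62C20, 62G05, 62G32, 62H12.

## 1 Introduction

Gaps in environmental records are not always unrelated to the quantity being measured. A storm can disable a gauge, and an uneventful year may never be archived. The analyst rarely knows the form of this dependence, but may be willing to assume that it is weak. We ask how accurately extremal dependence can be estimated under that assumption alone.

Let $\mathcal F_d$, $d\ge2$, be the set of distribution functions on $\mathbb R^d$ with continuous margins and an extreme value copula. Thus $F\in\mathcal F_d$ has the form
$$F(\mathbf x)=\exp\{-\ell(-\ln F_1(x_1),\dots,-\ln F_d(x_d))\},\qquad \ell(\mathbf y)=\int_{\Delta^{d-1}}\max_j(y_jw_j)\,H(d\mathbf w),$$
where $H$ is a finite measure on the unit simplex $\Delta^{d-1}$ and $\ell(\mathbf e_j)=1$ (Gudendorf and Segers, 2010). The stable tail dependence function $\ell$ is nondecreasing, subadditive and homogeneous of order one. The integral formula also gives
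$$\max_jy_j\le\ell(\mathbf y)\le\sum_jy_j,\qquad \ell(\mathbf y\vee\mathbf z)+\ell(\mathbf y\wedge\mathbf z)\le\ell(\mathbf y)+\ell(\mathbf z).\tag{1}$$
Its restriction to $\Delta^{d-1}$ is the Pickands dependence function $A=A_F$. The madogram (Naveau et al., 2009; Marcon et al., 2017) and the extremal coefficient are
$$\nu(\mathbf w)=\frac{A(\mathbf w)}{1+A(\mathbf w)}-\frac1d\sum_{j=1}^d\frac{w_j}{1+w_j},\qquad \theta=d\,A(\bar{\mathbf w}),\quad \bar{\mathbf w}=(1/d,\dots,1/d).$$

Boulin et al. (2022), building on Segers (2015), prove a functional central limit theorem for hybrid rank-based estimators of $\nu$ when data are missing completely at random (MCAR). They name the weakening of MCAR as a direction for further work. We weaken it by bounding the ratio of response probabilities, as Aronow and Lee (2013) and Sahoo et al. (2022) do for biased samples.

The closest earlier results concern Gaussian data. Ma et al. (2024) showed that a Gaussian mean remains estimable under such a bound, at a logarithmic rate, and Verchand et al. (2026) treat means and covariances in high dimension. As in those papers, the information comes from a tail. A bounded selection multiplies probabilities by bounded factors, so it cannot alter the exponent in the identity $C(u^{w_1},\dots,u^{w_d})=u^{A(\mathbf w)}$ as $u\to0$, where $C$ is the copula. Reading $A$ as such an exponent goes back at least to Wadsworth and Tawn (2013). The new difficulty is that the margins are unknown functions, distorted by the same selection.

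**Main results.** Theorem 1 gives a risk bound for an estimator that does not use the strength $\gamma$ of the selection. Theorem 2 gives lower bounds in fixed dimension, for $\gamma>0$ and $p\le(1+e^\gamma)^{-1}$. The constants match when the margins are known, and when they are unknown and $d\le4$. In every dimension, the cost of unknown margins is a factor $e\ln d+O(1)$. Adding up the errors of the $d$ margins would give a factor $d$. The improvement comes from a stability inequality for stable tail dependence functions (Proposition 1).

Theorem 3 is a finite-sample lower bound for $\ln\theta$, valid in all dimensions and already in the logistic model with Gumbel margins. Finally, Corollary 2 shows that the fixed-dimensional guarantees are compatible with the limit theorem of Boulin et al. (2022) under MCAR.

**Notations.** For $\mathbf y\in[0,\infty)^d$, we write $|\mathbf y|=\sum_jy_j$, and $\mathbf y_S$ is $\mathbf y$ with the coordinates outside $S$ set to zero. The symbols $\vee$ and $\wedge$ denote componentwise maxima and minima. We write $\operatorname{osc}f=\sup f-\inf f$, and $\|\cdot\|_\infty$ is the supremum norm. Distribution functions are extended to infinite arguments by limits.

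Section 2 defines the model and the estimator and states the results. Section 3 describes the models behind the lower bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2 Non parametric estimation of the madogram with informative missing data

Let $(\mathbf X_i,\mathbf I_i)$, $i\le n$, be independent copies of $(\mathbf X,\mathbf I)$, where $\mathbf X\sim F\in\mathcal F_d$ and $\mathbf I\in\{0,1\}^d$. We observe $\mathbf I_i$ and the entries $X_{i,j}$ with $I_{i,j}=1$. Put $p=\mathbb P(\mathbf I=\mathbf 1)>0$ and $N=np$.

**Assumption B($\gamma$).** For every pattern $\iota\in\{0,1\}^d$, some version of $\pi_\iota(\mathbf x)=\mathbb P(\mathbf I=\iota\mid\mathbf X=\mathbf x)$ satisfies $\pi_\iota(\mathbf x)\le e^\gamma\pi_\iota(\mathbf x')$ for all $\mathbf x,\mathbf x'$.

The case $\gamma=0$ is MCAR, which is Assumption B of Boulin et al. (2022). Let $\mathcal P=\mathcal P(d,\gamma,p)$ be the set of all laws of $(\mathbf X,\mathbf I)$ as above that satisfy B($\gamma$). Let $\mathcal P^0$ be its subset with prescribed continuous margins. The minimax risk is
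$$\mathcal R_n=\inf_{\tilde A}\sup_{\mathcal P}\mathbb E\|\ln\tilde A-\ln A\|_\infty,$$
where the infimum is over all estimators, including those that use incomplete rows and know $\gamma$ and $p$. We define $\mathcal R_n^0$ in the same way with $\mathcal P^0$. The logarithmic loss controls the other two natural losses, since $A,\tilde A\in(0,1]$ implies
$$|\tilde A-A|\le|\ln\tilde A-\ln A|,\qquad 4|\tilde\nu-\nu|\le|\ln\tilde A-\ln A|.\tag{2}$$

**Remark 1.** The hybrid estimator can be inconsistent for any $\gamma>0$. Take $d=2$, $p\le1/2$, $t=\tanh(\gamma/2)$ and independent $U_j=F_j(X_j)$. Let a row be complete with probability $p\{1+t\operatorname{sgn}(U_1-\frac12)\operatorname{sgn}(U_2-\frac12)\}$, and empty otherwise. Then B($\gamma$) holds. The complete rows have copula $u_1u_2+t\min(u_1,1-u_1)\min(u_2,1-u_2)$, so the estimator of $\nu(\bar{\mathbf w})=1/6$ converges to $1/6-t/12$.

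Our bounds involve the two constants
$$\kappa_d=\min_{q\in\{1,2,\dots\}}q\,d^{1/q},\qquad K_d=\min\{d,\ e\ln d+15\}.$$
We have $\kappa_d\ge e\ln d$ because $e^x\ge ex$, and $\kappa_d=K_d=d$ for $d\le4$.

The next proposition limits how well a change of margins can imitate a change of dependence.

**Proposition 1 (Stability).** *Let $\ell,\ell'$ be stable tail dependence functions. Let $\psi_1,\dots,\psi_d:[0,1]\to[0,\infty)$ be any functions vanishing at $0$, and write $\psi(\mathbf y)=(\psi_j(y_j))_j$. Suppose that $u,v\ge0$, $\eta=u+v\le1/50$, and*
$$-u\le\ell'(\psi(\mathbf y))-\ell(\mathbf y)\le v\qquad\text{whenever }\ell(\mathbf y)\le1.\tag{3}$$
*Then, for all $\mathbf y\ne\mathbf 0$,*
$$\ln\ell(\mathbf y)-\ln\ell'(\mathbf y)\le\frac{K_d\,\eta}{1-24\eta}.$$
*If every $\psi_j$ is the identity, $K_d$ can be replaced by $1$.*

Let $m$ be the number of complete rows and $\hat F_n$ their empirical distribution function. Put $R=\ln(m/d)-6\ln\ln m$. We compare distribution functions with the pseudometric
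$$\rho(G,G')=\operatorname*{osc}_{\mathbf x\in(-\infty,\infty]^d}\ \ln\frac{G(\mathbf x)\vee e^{-R}}{G'(\mathbf x)\vee e^{-R}}.$$

**Definition 1.** With $\Lambda=K_d(1+R^{-1/4})/R$, let $\ln\hat A_n(\mathbf w)$ be
$$\inf\big\{\ln A_G(\mathbf w)+\Lambda\,\rho(\hat F_n,G):\ G\in\mathcal F_d,\ \rho(\hat F_n,G)\le\sqrt R\big\},\tag{4}$$
truncated to $[-\ln d,0]$. Set $\hat A_n=1$ if $m<3$, if $R\le0$, or if no $G$ qualifies. For known margins, define $\hat A_n^0$ by restricting $G$ to have these margins and replacing $K_d$ by $1$.

Formula (4) combines minimum distance estimation (see Donoho and Liu, 1988) with the Lipschitz extension of McShane (1934). It is invariant under increasing homeomorphisms of the axes, so $\hat A_n$ depends only on the ranks of the complete rows.

**Theorem 1.** *Let $N\to\infty$. Uniformly over $2\le d\le\sqrt N$ and over $\gamma$ in a bounded subset of $[0,\infty)$,*
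$$\sup_{\mathcal P}\mathbb E\|\ln\hat A_n-\ln A\|_\infty\le(1+o(1))\,K_d\,\frac{\gamma+9(\ln N)^{-2}}{\ln(N/d)}.$$
*The same bound holds for $\hat A_n^0$ over $\mathcal P^0$, with $1$ in place of $K_d$.*

In fixed dimension, this leaves little or no room for improvement.

**Theorem 2.** *Fix $d\ge2$, $\gamma>0$ and $0<p\le(1+e^\gamma)^{-1}$. Then*
$$\lim_{n\to\infty}\frac{\ln n}{\gamma}\mathcal R_n^0=1,\qquad \kappa_d\le\liminf_{n\to\infty}\frac{\ln n}{\gamma}\mathcal R_n\le\limsup_{n\to\infty}\frac{\ln n}{\gamma}\mathcal R_n\le K_d.$$
*In particular, $\mathcal R_n\sim d\gamma/\ln n$ for $d=2,3,4$. These statements remain true if $\ln A$ is replaced in the loss by $A$ or by $4\nu$, and if the supremum norm is replaced by the absolute error at $\bar{\mathbf w}$.*

For the logarithmic loss, the factor $\ln d$ persists in growing dimension, even in a three-parameter family with GEV margins.

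**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $\gamma>0$, $0<p\le(1+e^\gamma)^{-1}$ and $N\ge1$,*
$$\mathcal R_n\ge\inf_{\tilde\theta}\sup\mathbb E|\ln\tilde\theta-\ln\theta|\ge\frac{c\,\gamma\ln d}{\gamma+\ln(6N)}.$$
*Here the supremum is over the laws in $\mathcal P$ with a symmetric logistic copula and identical Gumbel margins of unknown location and scale.*

**Corollary 1.** *Fix $\gamma>0$ and $0<p\le(1+e^\gamma)^{-1}$, and let $2\le d=d_n\le\sqrt{np}$. Then $\mathcal R_n$ is of exact order $\ln d/\ln n$, so $\mathcal R_n\to0$ if and only if $d=n^{o(1)}$. In the same range of dimensions, the minimax risk always tends to zero if the margins are known, or if $\gamma=0$.*

Thus, when $d=n^a$ with $0<a<1/2$, neither unknown margins nor informative missingness alone prevents uniformly consistent estimation of $\ln\theta$. Together they do, however small $\gamma$ is.

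**Remark 2.** In fixed dimension, the law of $\mathbf I$ may be prescribed, provided that $p>0$ and $\bar p=\mathbb P(\mathbf I\ne\mathbf 0)<1$. The lower bounds of Theorem 2 then hold with $\gamma$ replaced by
$$\gamma'=\min\Big\{\gamma,\ \ln\frac{1-(1-\bar p)e^{-\gamma}}{\bar p}\Big\}>0,$$
as explained after the proof of Lemma 2. The rate is therefore also $1/\ln n$ when $I_1,\dots,I_d$ are independent nondegenerate Bernoulli variables.

The protection against informative missingness has no asymptotic cost under MCAR. Let $\hat A_n^{\mathcal H*}$ be the corrected hybrid estimator of Boulin et al. (2022, Definition 3). Their Theorem 1 implies $\|\hat A_n^{\mathcal H*}-A\|_\infty=O_{\mathbb P}(n^{-1/2})$ under MCAR, provided that each $\partial_j\ell$ exists and is continuous on $\{y_j>0\}$.

**Corollary 2.** *Fix $d$ and $p$. Let $\check A_n=\hat A_n^{\mathcal H*}$ if this function is positive and $\|\ln\hat A_n^{\mathcal H*}-\ln\hat A_n\|_\infty\le(\ln n)^{-2}$, and let $\check A_n=\hat A_n$ otherwise. For every $\gamma>0$,*
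$$\sup_{\mathcal P}\mathbb E\|\ln\check A_n-\ln A\|_\infty\le(1+o(1))\frac{K_d\,\gamma}{\ln n}.$$
*Under MCAR and the differentiability condition above, $\mathbb P(\check A_n=\hat A_n^{\mathcal H*})\to1$, so the two estimators have the same Gaussian limit.*

## 3 Models for the lower bounds

### 3.1 Presentation of the models

Each lower bound compares two laws whose log-likelihood ratio has oscillation at most $2\gamma$ outside a set that the sample is unlikely to visit. Two admissible selections can then make the observations almost identical in law.

**M1. Mixtures of asymmetric logistic models.** For $\mathbf a_1,\dots,\mathbf a_J\in(0,1]^d$, put
$$D_k(\mathbf y)=\sum_ja_{kj}y_j-\Big(\sum_ja_{kj}^2y_j^2\Big)^{1/2}.$$
For weights $s_k>0$ with $\sum_ks_k<1$, the function
$$|\mathbf y|-\sum_ks_kD_k(\mathbf y)=\sum_j\Big(1-\sum_ks_ka_{kj}\Big)y_j+\sum_ks_k\Big(\sum_ja_{kj}^2y_j^2\Big)^{1/2}\tag{5}$$
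is a stable tail dependence function. To prove Theorem 2, we perturb the weights and hide most of the change by perturbing the margins.

The factor $e\ln d$ can be seen from the identity
$$-\sum_jz_j\ln z_j=\sum_jz_j\ln\frac{|\mathbf z|}{z_j}-|\mathbf z|\ln|\mathbf z|.$$
The left side is additive, like a small change of margins. The first term on the right is homogeneous, like a change of dependence, and equals $\ln d$ at $\bar{\mathbf w}$. The two differ by at most $1/e$ on $\{|\mathbf z|\le1\}$. The same entropy function appears in the construction of Ribe (1979). A variant of it gives the larger constant $\kappa_d$.

**M2. The logistic model with Gumbel margins.** We use the positive stable representation of this model (Hougaard, 1986). For $\alpha\in[1/3,2/3]$ and $0<u<\pi$, put
$$\beta=\frac{1-\alpha}{\alpha},\qquad\sigma(u)=\ln\frac u{\sin u},\qquad b_\alpha(u)=\frac{\sigma(u)}\alpha-\sigma(\alpha u)-\beta\sigma((1-\alpha)u).$$
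Let $U$ be uniform on $(0,\pi)$, $W$ standard exponential, and $\xi_1,\dots,\xi_d$ standard Gumbel, all independent. For $T>0$, set
$$V_1=b_\alpha(U),\qquad V_2=\beta\ln(T/W),\qquad X_j=V_1+V_2+\xi_j.\tag{6}$$
By Kanter (1975), the variable $\sin(\alpha U)(\sin U)^{-1/\alpha}\{\sin((1-\alpha)U)/W\}^\beta$ has Laplace transform $e^{-t^\alpha}$. It is a constant multiple of $e^{V_1+V_2}$. Hence, for some $c_{\alpha,T}>0$,
$$\mathbb P(\mathbf X\le\mathbf x)=\exp\Big\{-c_{\alpha,T}\Big(\sum_je^{-x_j}\Big)^\alpha\Big\}.$$
This law has a symmetric logistic copula, identical Gumbel margins, and $\theta=d^\alpha$.

### 3.2 Values of the constants

The table gives the bounds of Theorem 2 on the cost of unknown margins. The dimension $d=7$ is the cluster size in the rainfall study of Boulin et al. (2022).

| $d$ | 2 | 3 | 4 | 5 | 7 | 100 |
|---|---|---|---|---|---|---|
| $\kappa_d$ | 2 | 3 | 4 | 4.47 | 5.29 | 12.56 |
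| $K_d$ | 2 | 3 | 4 | 5 | 7 | 27.52 |

## 4 Conclusions

Under bounded informative missingness, max-stability keeps the madogram identifiable. However, the $\sqrt n$ rate does not extend uniformly to the class B($\gamma$) for any $\gamma>0$ and $p<1$. For $p\le(1+e^\gamma)^{-1}$, the best worst-case error for the bivariate madogram is asymptotically $\gamma/(2\ln n)$, and exactly half of that when the margins are known.

Several questions remain. For $d\ge5$, we have located the constant only within an interval of length at most $15$. We have not determined it for parametric margins, or for prescribed pattern laws with few empty rows. Finally, the estimator (4) serves to establish asymptotic upper bounds. We make no claim about its computation or its accuracy at realistic sample sizes.

## A Proofs

### A.1 Proofs of main results

**Proof of Proposition 1.** If $\psi$ is the identity, then $\ell(\mathbf y)=1$ implies $\ell'(\mathbf y)\ge1-\eta$, which gives the last assertion.

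In general, (3) at $t\mathbf e_j$ gives $\psi_j(t)\le t+v$. So $\ell(\mathbf y)=1$ implies $1-u\le\ell'(\mathbf y)+dv$. For $d\le24$ this yields
$$\ln(\ell/\ell')\le-\ln(1-d\eta)\le\frac{d\eta}{1-24\eta}.$$
Since $K_d=e\ln d+15$ for $d\ge24$, it remains to prove $\ln(\ell/\ell')\le(e\ln d+15)\eta$ for all $d$.

*Step 1: one change of scale.* Put $t_0=1/(2e)$. Call a pair $(j,t)$ *steep* if $0<t\le t_0$ and
$$\psi_j(t)>\Big(1+\frac\eta{e^{-1}-t}\Big)\frac{\psi_j(et)}e.$$
We claim that $\ell(\mathbf y)\le1/e$ if $(j,y_j)$ is steep for every nonzero $y_j$.

Suppose not. List the nonzero coordinates in decreasing order, and let $B$ be the longest initial segment with $a:=\ell(\mathbf y_B)\le1/e$. It is nonempty. Adding the next coordinate takes $\ell$ above $1/e$, so subadditivity gives $a>e^{-1}-y_j\ge t_0$ for all $j\in B$. Therefore
$$\psi_j(y_j)>(1+\eta/a)\,\psi_j(ey_j)/e,\qquad j\in B.$$
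Condition (3) applies to both $\mathbf y_B$ and $e\mathbf y_B$, and it gives $\ell'(\psi(e\mathbf y_B))\ge ea-u>0$. By monotonicity and homogeneity,
$$a+v\ge\ell'(\psi(\mathbf y_B))>\Big(1+\frac\eta a\Big)\Big(a-\frac ue\Big)=a+v+u\Big(1-\frac1e-\frac\eta{ea}\Big)\ge a+v,$$
a contradiction.

*Step 2: all scales.* Define $L(t)=1/t$ on $(t_0,1]$, and recursively $L(t)=L(et)+(e^{-1}-t)^{-1}$ on $(0,t_0]$. For $t\in(0,1]$, call $(j,t)$ *high* if $\psi_j(t)>te^{\eta L(t)}$. Since $\psi_j(t)\le t+\eta$, a high pair has $t\le t_0$. If $(j,t)$ is high but not steep, then $(j,et)$ is high, by the recursion and $1+x\le e^x$.

Let $\mu^*\le d$ be the supremum of $\ell(\mathbf y)$ over the vectors whose nonzero coordinates are all high. Split such a vector into its steep coordinates and the others. Step 1 applies to the first part, and $e$ times the second part is again such a vector. Thus $\mu^*\le1/e+\mu^*/e$, that is,
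$$\mu^*\le1/(e-1).\tag{7}$$

We next show that
$$L(t)\le e\ln(1/t)+11/2,\qquad 0<t\le1.\tag{8}$$
The function $1/s+e\ln s$ decreases and then increases, and its endpoint values show that it is at most $1$ on $[t_0,1]$. This proves (8) for $t>t_0$. For $t\le t_0$, choose the integer $k$ with $s=e^kt\in(t_0,1/2]$. Using $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, we obtain
$$L(t)=\frac1s+\sum_{i=0}^{k-1}\frac e{1-se^{-i}}\le\frac1s+e\ln\frac st+9s\le e\ln\frac1t+\frac{11}2.$$

*Step 3: the exceptional coordinates.* Let $M=\max(\ell/\ell')$, attained at some $\mathbf y$ with $\ell(\mathbf y)=1$. Put
$$\lambda=\exp\{\eta(e\ln(6d)+11/2)\},\qquad S=\{j:\psi_j(y_j)>\lambda y_j\}.$$
By (8), for each $j\in S$ either $(j,y_j)$ is high or $y_j<1/(6d)$. So (7) gives
$$\mu:=\ell(\mathbf y_S)\le\frac1{e-1}+\frac16<\frac34.$$
We have $\psi(\mathbf y)\le\lambda\mathbf y\vee\psi(\mathbf y_S)$ and $\lambda\mathbf y\wedge\psi(\mathbf y_S)=\lambda\mathbf y_S$. By (1), (3) and $\ell'(\mathbf y_S)\ge\mu/M$,
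$$1-u\le\ell'(\psi(\mathbf y))\le\lambda\ell'(\mathbf y)+\ell'(\psi(\mathbf y_S))-\lambda\ell'(\mathbf y_S)\le\frac\lambda M(1-\mu)+\mu+v.$$
Hence $\lambda/M\ge1-\eta/(1-\mu)\ge1-4\eta$, and
$$\ln M\le\eta\Big(e\ln d+e\ln6+\frac{11}2+\frac4{1-4\eta}\Big)\le\eta(e\ln d+15).\qquad\square$$

The remaining proofs use three lemmas, which are proved in Section A.2.

**Lemma 1.** *Let $\hat Q$ be the empirical distribution function of $m$ independent observations from a distribution function $Q$ on $\mathbb R^d$ with continuous margins. If $m$ exceeds an absolute constant, then $\mathbb P\{\rho(\hat Q,Q)>8(\ln m)^{-2}\}\le1/m$.*

**Proof of Theorem 1.** We first show that, if $R$ exceeds an absolute constant,
$$\ln A_G-\ln A_{G'}\le\Lambda\,\rho(G,G')\qquad\text{for }G,G'\in\mathcal F_d\text{ with }\rho(G,G')\le2\sqrt R.\tag{9}$$
Put $R'=R-3\sqrt R$. The function $(-\ln G')\wedge R-(-\ln G)\wedge R$ vanishes at $(\infty,\dots,\infty)$. Its values therefore lie in an interval $[-R'u,R'v]$ with $u,v\ge0$ and $u+v=\rho(G,G')/R'$. Neither truncation is active where $-\ln G\le R'$.

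For $t\in(0,1]$, choose $x_j(t)$ with $-\ln G_j(x_j(t))=R't$, and put $x_j(0)=\infty$. The functions $\psi_j(t)=-\ln G'_j(x_j(t))/R'$ then satisfy (3). By Proposition 1, the left side of (9) is at most $K_d\,\rho(G,G')/(R-51\sqrt R)$. This proves (9). If $G$ and $G'$ have the same margins, then $\psi$ is the identity and $K_d$ can be replaced by $1$.

Given $m$, the complete rows are independent with a law $Q$ such that $dQ/dF=\pi_{\mathbf 1}/p$. This density takes its values in an interval $[a,e^\gamma a]$ containing $1$. The same is then true of $(Q\vee e^{-R})/(F\vee e^{-R})$, so $\rho(Q,F)\le\gamma$. By Lemma 1 and the binomial Chernoff bound, outside an event of probability at most $3/N$,
$$m\ge N/2,\qquad\rho(\hat F_n,F)\le\gamma+8\{\ln(N/2)\}^{-2}.$$

When these inequalities hold, $R\ge(1-o(1))\ln(N/d)$ and $F$ is a candidate in (4). The infimum is therefore at most $\ln A+\Lambda\rho(\hat F_n,F)$. For any candidate $G$, (9) and the triangle inequality give
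$$\ln A_G+\Lambda\rho(\hat F_n,G)\ge\ln A-\Lambda\rho(F,G)+\Lambda\rho(\hat F_n,G)\ge\ln A-\Lambda\rho(\hat F_n,F).$$
Thus $\|\ln\hat A_n-\ln A\|_\infty\le\Lambda\rho(\hat F_n,F)$. The exceptional event contributes at most $3(\ln d)/N$ to the risk, which is at most $(\ln N)^{-3}$ for large $N$. The argument for $\hat A_n^0$ is identical. $\square$

**Lemma 2.** *Let $p\le(1+e^\gamma)^{-1}$. Let $P_0,P_1$ be two laws of a variable $V$ with positive densities $f_0,f_1$. Suppose that a common Markov kernel generates $\mathbf X$ from $V$, giving laws $F^{(0)},F^{(1)}\in\mathcal F_d$. Suppose also that $\operatorname{osc}_E\ln(f_1/f_0)\le2\gamma$ on a set $E$ of positive probability. Then there are two laws in $\mathcal P$, with $\mathbf X\sim F^{(k)}$ under the $k$th, such that for every real parameter $\vartheta$ and every estimator $\tilde\vartheta$,*
$$\max_k\mathbb E_k|\tilde\vartheta-\vartheta(F^{(k)})|\ge\tfrac12|\vartheta(F^{(0)})-\vartheta(F^{(1)})|\Big(1-Ne^\gamma\max_kP_k(E^c)\Big).$$

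**Lemma 3.** *Fix $d,\gamma,p$ as in Theorem 2. Let $\phi:[0,1]\to\mathbb R$ be continuous with $\phi(0)=0$. Let $D$ be continuous and homogeneous of order one on $[0,\infty)^d$, with $D(\mathbf e_j)=0$ for all $j$. Suppose that $\omega>0$ and*
$$\operatorname*{osc}_{\mathbf z\ge\mathbf 0,\ |\mathbf z|\le1}\Big\{\sum_j\phi(z_j)-D(\mathbf z)\Big\}\le\omega.$$
*Then, for $\vartheta$ equal to $A(\bar{\mathbf w})$, $\ln A(\bar{\mathbf w})$ or $4\nu(\bar{\mathbf w})$,*
$$\liminf_{n\to\infty}\ (\ln n)\inf_{\tilde\vartheta}\sup_{\mathcal P}\mathbb E|\tilde\vartheta-\vartheta|\ge\gamma|D(\bar{\mathbf w})|/\omega.$$
*If $\phi=0$, the same holds over $\mathcal P^0$.*

**Proof of Theorem 2.** The upper bounds follow from Theorem 1 and (2).

For known margins, apply Lemma 3 with $\phi=0$ and $D(\mathbf z)=|\mathbf z|-(\sum_jz_j^2)^{1/2}$. On $\{|\mathbf z|\le1\}$ we have $0\le D\le D(\bar{\mathbf w})$, so we may take $\omega=D(\bar{\mathbf w})$.

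For unknown margins, put
$$g(t)=\min_{q\in\{1,2,\dots\}}q\,t^{-1/q},\qquad\phi(t)=t\,g(t),\qquad\phi(0)=0.$$
The function $g$ is continuous and nonincreasing on $(0,1]$, and $0\le\phi(t)\le\min(1,2\sqrt t)$. The inequality of arithmetic and geometric means gives $qt^{-1/q}+1/r\ge(q+1)(rt)^{-1/(q+1)}$. Therefore
$$0\le g(rt)-g(t)\le1/r,\qquad r,t\in(0,1].$$
It follows that, for $\mathbf w\in\Delta^{d-1}$ and $r\in(0,1]$,
$$\sum_j\phi(rw_j)-r\sum_j\phi(w_j)=r\sum_{j:w_j>0}w_j\{g(rw_j)-g(w_j)\}\in[0,1].\tag{10}$$

Fix $\delta\in(0,1/2)$. Let $\chi:\Delta^{d-1}\to[0,1]$ be continuous, zero at the vertices, and equal to $1$ where $\max_jw_j\le1-\delta$. Define $D(r\mathbf w)=r\chi(\mathbf w)\sum_j\phi(w_j)$.

By (10), $\sum_j\phi(rw_j)-D(r\mathbf w)$ is nonnegative, and it is at most $1$ where $\chi=1$. Elsewhere it is at most $\sum_j\phi(rw_j)\le1+2d\sqrt\delta$. Moreover, $D(\bar{\mathbf w})=g(1/d)=\kappa_d$. Apply Lemma 3 with $\omega=1+2d\sqrt\delta$ and let $\delta\to0$. $\square$

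**Proof of Theorem 3.** Use model M2 with $T=\gamma+\ln(6N)>1$. In (6), the kernel from $V=(V_1,V_2)$ to $\mathbf X$ does not depend on $\alpha$. We bound the derivative in $\alpha$ of the log-density of $V$. Below, $C$ denotes absolute constants.

The product formula for the sine gives $\sigma(u)=\sum_{k\ge1}\sigma_ku^{2k}$ on $(0,\pi)$, with all $\sigma_k>0$. Hence
$$b_\alpha(u)=\sum_{k\ge1}c_k(\alpha)\sigma_ku^{2k},\qquad c_k(\alpha)=\frac{1-\alpha^{2k+1}-(1-\alpha)^{2k+1}}\alpha.$$
On $[1/3,2/3]$ we have $1\le c_k\le3$ and $|c_k'|\le C$. So the derivatives in $u$ of orders $i=0,1,2$ satisfy
$$\sigma^{(i)}\le b_\alpha^{(i)}\le3\sigma^{(i)},\qquad|\partial_\alpha b_\alpha^{(i)}|\le C\sigma^{(i)}.$$
Also $\sigma\sigma''/\sigma'^2\le C(1+\sigma)$ on $(0,\pi)$. Indeed, the left side tends to $1/2$ at $0$, and $\sigma''/\sigma'^2\to1$ at $\pi$.

The density of $V_1$ at $x=b_\alpha(u)>0$ is $1/\{\pi b_\alpha'(u)\}$. At fixed $x$, its logarithmic derivative in $\alpha$ has absolute value
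$$\Big|-\frac{\partial_\alpha b_\alpha'}{b_\alpha'}+\frac{b_\alpha''\,\partial_\alpha b_\alpha}{b_\alpha'^2}\Big|\le C(1+\sigma(u))\le C(1+x).$$
The log-density of $V_2$ is $\ln(T/\beta)-x/\beta-Te^{-x/\beta}$, with $\beta\in[1/2,2]$. Its derivative in $\alpha$ is bounded by $CT$ for $0\le x\le4T$.

On $E=(0,3T]\times[0,4T]$, the log-density of $V$ is therefore Lipschitz in $\alpha$ with constant $C_1T$, where $C_1\ge3$ is absolute. Take $\alpha_0=1/3$ and $\alpha_1=\alpha_0+\gamma/(C_1T)\le2/3$. Then $|\ln(f_1/f_0)|\le\gamma$ on $E$.

Since $(\sin u)/u\ge1-u/\pi$, we have $\mathbb P(V_1>3T)\le\mathbb P(\sigma(U)>T)\le e^{-T}$. Furthermore, $\mathbb P(V_2<0)=e^{-T}$ and $\mathbb P(V_2>4T)\le Te^{-2T}\le e^{-T}$. Thus $Ne^\gamma P_k(E^c)\le1/2$. Lemma 2, applied to $\ln\theta=\alpha\ln d$, gives the lower bound $\gamma\ln d/(4C_1T)$. $\square$

**Proof of Corollaries 1 and 2.** Corollary 1 follows from Theorems 1 and 3, since $\ln(N/d)\ge\frac12\ln N$ and $K_d=O(\ln d)$.

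For Corollary 2, the loss of $\check A_n$ exceeds that of $\hat A_n$ by at most $(\ln n)^{-2}$. Under MCAR, Theorem 1 with $\gamma=0$ gives $\|\ln\hat A_n-\ln A\|_\infty=O_{\mathbb P}((\ln n)^{-3})$. The hybrid estimator has uniform error $O_{\mathbb P}(n^{-1/2})$ and $A\ge1/d$, so it is selected with probability tending to one. $\square$

### A.2 Proofs of auxiliary results

**Proof of Lemma 1.** Put $\zeta=(\ln m)^{-2}$ and $\tau=e^{-R}=d(\ln m)^6/m$. On each axis, take $\pm\infty$ and the marginal quantiles of orders $1/m,\dots,(m-1)/m$. At each of the $(m+1)^d$ resulting grid points, Bernstein's inequality gives
$$\mathbb P\{|\hat Q-Q|>\zeta(Q\vee\tau)\}\le2e^{-m\tau\zeta^2/3}=2e^{-d(\ln m)^2/3}.$$
For $m$ above an absolute constant, the union of these events has probability at most $1/m$.

Every point lies between two grid points whose $Q$-values differ by at most $d/m\le\zeta\tau$. Outside the union, monotonicity therefore gives $|\hat Q-Q|\le3\zeta(Q\vee\tau)$ everywhere. Hence $|\ln(\hat Q\vee\tau)-\ln(Q\vee\tau)|\le4\zeta$, and the oscillation is at most $8\zeta$. $\square$

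**Proof of Lemma 2.** Truncate $\ln(f_1/f_0)$ to an interval of length $2\gamma$ that contains its values on $E$, and call the result $\lambda$. Let $Q_0$ and $Q_1$ have densities proportional to $f_0e^{\lambda/2}$ and $f_1e^{-\lambda/2}$. Each $h_k=dQ_k/dP_k$ varies by a factor at most $e^\gamma$ and has mean $1$, so $h_k\le e^\gamma$. The conditional laws $Q_0(\cdot\mid E)$ and $Q_1(\cdot\mid E)$ coincide. Thus
$$\mathrm{TV}(Q_0,Q_1)\le\max_kQ_k(E^c)\le e^\gamma\max_kP_k(E^c).$$

Under the $k$th law, given $(V,\mathbf X)$, let the row be complete with probability $ph_k(V)$ and empty otherwise. Then $\mathbb P(\mathbf I=\mathbf 1)=p$, and $\pi_{\mathbf 1}(\mathbf X)=p\,\mathbb E[h_k(V)\mid\mathbf X]$ takes its values in an interval $[a,e^\gamma a]$ with $a\le p$. The function $\pi_{\mathbf 0}=1-\pi_{\mathbf 1}$ varies by a factor at most
$$\frac{1-a}{1-e^\gamma a}\le\frac{1-p}{1-e^\gamma p}\le e^\gamma.$$
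So B($\gamma$) holds.

Given that a row is complete, $V$ has law $Q_k$. The two laws of the observed sample are therefore within $np\,\mathrm{TV}(Q_0,Q_1)$ in total variation. To conclude, write $\vartheta_k=\vartheta(F^{(k)})$ and integrate the inequality $|\tilde\vartheta-\vartheta_0|+|\tilde\vartheta-\vartheta_1|\ge|\vartheta_0-\vartheta_1|$ against the minimum of these two laws. $\square$

For Remark 2, carry out the same construction with $(\gamma',\bar p)$ in place of $(\gamma,p)$. The definition of $\gamma'$ gives $(1-\bar p)/(1-e^{\gamma'}\bar p)\le e^\gamma$. Then give each retained row an independent pattern drawn from the prescribed law of $\mathbf I$ given $\mathbf I\ne\mathbf 0$. This preserves B($\gamma$) and cannot increase the total variation distance.

**Proof of Lemma 3.** *Step 1: reduction to model M1.* The oscillation and $D(\bar{\mathbf w})$ are continuous under uniform approximation on $\{|\mathbf z|\le1\}$. We may therefore assume that $\phi$ extends to a $C^1$ function on $[0,\infty)$ with bounded derivative.

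We may also assume that $D=\sum_{k\le J}b_kD_k$, with real $b_k$ and with $D_k$ as in M1. To see this, consider the closed span in $C(\Delta^{d-1})$ of the functions $(\sum_jc_jw_j^2)^{1/2}$, $\mathbf c\in(0,\infty)^d$. It contains their derivatives in $\mathbf c$ at $\mathbf c=\mathbf 1$. These are nonzero multiples of $\|\mathbf w\|_2$ times the monomials in the variables $w_j^2/\|\mathbf w\|_2^2$. By the Stone–Weierstrass theorem, the closed span is all of $C(\Delta^{d-1})$.

So $-D$ can be approximated within any $\delta>0$ by some $\sum_kb_k(\sum_ja_{kj}^2w_j^2)^{1/2}$, and rescaling makes $\mathbf a_k\in(0,1]^d$. The linear function $\sum_kb_k\sum_ja_{kj}w_j$ agrees with this approximation at the vertices, where $D$ vanishes. It is therefore bounded by $\delta$, and $\sum_kb_kD_k$ is within $2\delta$ of $D$.

*Step 2: the two laws.* Fix $s\in(0,1/4)$ and $0<\tau<2\gamma/(\omega+2s\|\phi'\|_\infty)$. Put
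$$T=\frac{\ln N}{1-2s},\qquad\varepsilon=\frac\tau T,\qquad\psi(t)=t+\tau\phi(t/T),$$
$$\ell_0(\mathbf y)=|\mathbf y|-\frac sJ\sum_kD_k(\mathbf y),\qquad\ell_1=\ell_0-\varepsilon D.$$
For large $n$, both $\ell_0$ and $\ell_1$ have the form (5). Moreover, $\psi'(t)$ and $\psi(t)/t$ are $1+O(\varepsilon)$, uniformly in $t>0$.

Let $P_0$ and $P_1$ be the laws of $\mathbf Y\in(0,\infty)^d$ with survival functions $e^{-\ell_0(\mathbf y)}$ and $e^{-\ell_1(\psi(\mathbf y))}$, where $\psi$ acts on each coordinate. Under $P_i$, the vector $\mathbf X=-\mathbf Y$ has a law in $\mathcal F_d$ with stable tail dependence function $\ell_i$. If $\phi=0$, we take instead $X_j=F_j^{\leftarrow}(e^{-Y_j})$, which has the prescribed margin $F_j$ under both laws.

*Step 3: the likelihood ratio.* The density associated with the survival function $e^{-\ell_i}$ is
$$e^{-\ell_i(\mathbf y)}\sum_\Pi\prod_{B\in\Pi}(-1)^{|B|-1}\partial_B\ell_i(\mathbf y),$$
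where $\Pi$ runs over the partitions of $\{1,\dots,d\}$ and $\partial_B=\prod_{j\in B}\partial_j$. By (5), each factor is a positive combination of the functions
$$\Big(\sum_ja_{kj}^2y_j^2\Big)^{1/2-|B|}\prod_{j\in B}y_j,$$
together with a constant when $|B|=1$. Passing from $\ell_0$ to $\ell_1$ multiplies each coefficient by $1+O(\varepsilon)$. Replacing $\mathbf y$ by $\psi(\mathbf y)$ multiplies each function by $1+O(\varepsilon)$, and the Jacobian is also $1+O(\varepsilon)$. Hence, uniformly on $(0,\infty)^d$,
$$\ln(f_0/f_1)(\mathbf y)=\ell_1(\psi(\mathbf y))-\ell_0(\mathbf y)+O(\varepsilon).$$

Let $E=\{|\mathbf y|\le T\}$ and $\mathbf z=\mathbf y/T$. Each $\partial_j\ell_1$ is within $s+O(\varepsilon)$ of $1$. On $E$ we also have $\sum_j|\phi(z_j)|\le\|\phi'\|_\infty$, and so
$$\Big|\ln(f_0/f_1)(\mathbf y)-\tau\Big\{\sum_j\phi(z_j)-D(\mathbf z)\Big\}\Big|\le s\tau\|\phi'\|_\infty+O(\varepsilon).$$
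By the choice of $\tau$, $\operatorname{osc}_E\ln(f_1/f_0)\le2\gamma$ for large $n$.

*Step 4: conclusion.* The linear part of (5) shows that, under both laws, $\mathbf Y$ is stochastically dominated by a vector of independent exponential variables with rate $1-s-O(\varepsilon)$. Consequently,
$$P_i(E^c)\le e^{-(1-s-o(1))T}=o(1/N).$$
The two values of $A(\bar{\mathbf w})$ differ by $\varepsilon|D(\bar{\mathbf w})|$. Since $A\le1$, the values of $\ln A(\bar{\mathbf w})$ and of $4\nu(\bar{\mathbf w})$ differ by at least as much. Lemma 2 bounds the required limit inferior from below by $\frac12\tau(1-2s)|D(\bar{\mathbf w})|$. Let $\tau$ increase to its upper limit, and then let $s\to0$. $\square$
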